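\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\Tcon}{T_{\textup{con}}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mac}[1]{\left|#1\right|_{\textup{mac}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Continuous-time quantized consensus on randomly switching lattices: static averaging and a percolation threshold}
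\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Krasovskii solutions of continuous-time quantized consensus on a periodic lattice of side $n$, with states in $[0,1]$. The link weights are symmetric and bounded, are either zero or bounded away from zero, and are drawn independently for each link and each unit time slot. Let the quantizer be monotone, with levels at least $\Delta$ apart. We prove that if $n\Delta$ is large, then over times of order $n^2$ the macroscopic profile follows the same dynamics on a \emph{fixed} lattice, whose weights equal the effective conductivity $\sigma$ of a single frozen sample of the network. For uniform quantizers and non-deterministic weights, this fails whenever $n\Delta$ stays bounded. For a fixed uniform quantizer and large $n$, the worst-case expected convergence time is $n^2\big(\log(1/\Delta)/(4\pi^2\sigma)+O(1)\big)$ if the probability that a link is active exceeds the percolation threshold. Below the threshold it is at least exponential in $n$. Unquantized consensus has no such transition.
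\end{abstract}

\section{Introduction}

Linear consensus tolerates unreliable networks. Information which cannot cross a missing link is stored in the state of an agent and forwarded later, so connectivity is only needed over time~\cite{Moreau} or on average~\cite{HM,FZ}. On a lattice of side $n$ with independent link failures, disagreement decays on the time scale $n^2$ for every positive fraction of working links; see~\cite{PSS} for the related random walk. It is a basic question how much of this tolerance survives quantization. Positive answers are known for discrete-time algorithms which use dither~\cite{KM}, many quantization levels~\cite{NOOT}, or randomized exchanges of integer values~\cite{KBS,BEO}.

Less is known for the continuous-time dynamics $\dot x=-L(t)q(x)$ with a static deterministic quantizer $q$. Convergence of Krasovskii solutions is proved in~\cite{CDF} for fixed symmetric networks, and fixed directed networks are treated in~\cite{WYSJ}. Time-varying networks are the subject of Frasca's paper~\cite{Frasca}, which is our starting point. That paper asks which connectivity is needed and how long convergence takes. For a fixed topology with varying weights, it gives a time bound which is inversely proportional to the precision and more than exponential in the number of agents. It also observes that solutions which slide on a discontinuity can be slow. Sliding has a further consequence: a sliding agent relays information without storing it. For this reason the connectivity condition of~\cite[Theorem~1]{Frasca} is not sufficient as stated (Example~\ref{ex:three} below), and linear theory does not tell us how a switching network should be averaged.

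\subsection*{Statement of contributions}
We identify the averaged network, and deduce the convergence time, under the assumptions that
\begin{enumerate}
\item the agents form a $d$-dimensional periodic lattice of side $n$ and have states in $[0,1]$; and
\item the weights are symmetric, take values in $\{0\}\cup[a_{\min},a_{\max}]$, and are independent and identically distributed over links and time slots.
\end{enumerate}
Our main result, Theorem~\ref{th:main}, concerns monotone quantizers whose levels are at least $\Delta$ apart, with $n\Delta$ large. Over times of order $n^2$, macroscopic averages of the states evolve as if every weight were equal to the effective conductivity $\sigma$ of one frozen sample of the network. Thus only paths whose links are active \emph{simultaneously} contribute to transport at this scale.

Section~\ref{sec:uniform} deals with uniform quantizers. We show that the condition on $n\Delta$ cannot be dropped, unless the weights are deterministic. Then, for fixed $\Delta$ and $n\to\infty$, we determine the worst-case expected convergence time above the percolation threshold, up to an error $Cn^2$ with $C$ independent of $\Delta$. Below the threshold this time is at least exponential in $n$. We do not determine the convergence time at the threshold, nor the limit dynamics when $n\Delta$ tends to a positive constant.

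Several of our tools are classical. Correctors and effective conductivity come from the homogenization of static random networks~\cite{DFGW,Biskup,AD}. Corrected test functions are used in~\cite{Evans}, and for particle systems in static environments in~\cite{GJ,Faggionato}. Variational inequalities in a negative Sobolev norm go back to~\cite{Brezis}; see also~\cite{AGS}. Static correctors normally give the wrong answer in an environment which keeps changing. What makes them applicable here is inequality~\eqref{eq:gap}, which is due to quantization and has no linear counterpart.

\section{Mathematical tools: Graphs, ODEs and percolation}\label{sec:tools}

Let $d\ge1$, $n\ge3$, $I=(\integer/n\integer)^d$ and $N=n^d$. The link $(i,\ell)$ joins $i$ to $i+e_\ell$, where $e_1,\dots,e_d$ are the unit vectors. Distances and diameters refer to the maximum norm, and $B_r(i)$ is the box of radius $r$ centered at $i$. A \emph{flow} is a real function on the links. The gradient and its adjoint are
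$$\nabla u(i,\ell)=\nabla_\ell u(i)=u_{i+e_\ell}-u_i,\qquad
\nabla^*\theta(i)=\sum_\ell\big(\theta(i-e_\ell,\ell)-\theta(i,\ell)\big).$$
Given weights $a_b\ge0$, a link $b$ is \emph{active} if $a_b>0$. A \emph{cluster} is a connected component of the graph of active links. A flow is \emph{admissible} if it vanishes on inactive links. The Laplacian, the energy of a vector and the energy of an admissible flow are
$$L=\nabla^*a\nabla,\qquad \En(u)=\langle u,Lu\rangle,\qquad \Res(\theta)=\sum_{b\text{ active}}\theta_b^2/a_b .$$

Let $L_0=\nabla^*\nabla$. Its smallest positive eigenvalue is $\lambda=4\sin^2(\pi/n)$, so that $16\le \lambda n^2\le4\pi^2$ and $\lambda n^2\to4\pi^2$. We write $\|\cdot\|$ for the Euclidean norm. For $f\in\real^I$ with zero sum, put
$$\|f\|_*^2=\langle f,L_0^{-1}f\rangle,\qquad \mac{f}^2=\frac{\|f\|_*^2}{Nn^2}\le\frac{\|f\|^2}{16N}.$$
Note that $\|\nabla^*\theta\|_*\le\|\theta\|$ and $\langle u,f\rangle\le\|\nabla u\|\,\|f\|_*$. The norm $\mac{\cdot}$ is a discrete $H^{-1}$ norm. For uniformly bounded vectors, it tends to zero as $n\to\infty$ exactly when the averages over boxes of side proportional to $n$ tend to zero. We shall also need that, if $L_0\psi=f$, then
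\begin{equation}\label{eq:elliptic}
\sum_{\ell,\nu}\|\nabla_\ell\nabla_\nu\psi\|^2=\|f\|^2,\qquad
\|\nabla\psi\|\le n\|f\|,\qquad \|\nabla\psi\|_\infty\le n\|f\|_\infty .
\end{equation}
The first two relations follow by Fourier expansion. For the third, up to a constant $\psi_i=\int_0^\infty\E f(X^i_t)\,dt$, where $X^i$ is the walk with generator $-L_0$ started at $i$. Two walks started at neighboring sites can be coupled so that they meet in expected time $(n-1)/4$.

A Krasovskii solution of $\dot x=g(t,x)$ is an absolutely continuous function such that $\dot x\in\K g(t,x)=\bigcap_{\delta>0}\overline{\textup{co}}\,\{g(t,x'):\|x'-x\|<\delta\}$ for almost every $t$. Such solutions exist locally when $g$ is measurable and locally bounded~\cite{Hajek}. If $q:\real\to\real$ is non-decreasing, then $\K q(s)=[q(s^-),q(s^+)]$ is the subdifferential of the convex function $\Phi(s)=\int_0^sq$.

From now on we fix a probability law $\mu$ on $\{0\}\cup[a_{\min},a_{\max}]$, with $0<a_{\min}\le a_{\max}<\infty$ and $p=1-\mu(\{0\})>0$. The letters $c$ and $C$ denote positive constants which depend only on $d$ and $\mu$, and may change from line to line. Constants $C_\eps$ may also depend on $\eps$.

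Give the links of $\integer^d$ independent weights of law $\mu$. The active links form a bond percolation with parameter $p$. Let $p_c$ be its critical probability and $p_\infty$ the probability that the origin is in an infinite cluster. We have $p_c=1$ for $d=1$, $p_c=1/2$ for $d=2$, and $0<p_c<1$ for all $d\ge2$. We call $\mu$ \emph{supercritical} if $p>p_c$ or $p=1$. Three known facts will be used.
\begin{itemize}
\item[(P1)] Almost surely there is at most one infinite cluster~\cite{AKN}.
\item[(P2)] If $p<p_c$, the cluster of the origin reaches distance $r$ with probability at most $e^{-cr}$~\cite[Chapter~5]{Grimmett}.
\item[(P3)] Call a box of radius $r$ \emph{good} if the active links inside it form a cluster of diameter $2r$, its \emph{main cluster}, and no other cluster of diameter at least $r$. If $\mu$ is supercritical, the box is good with probability at least $1-Ce^{-cr}$~\cite{Pisztora,PP}; see also~\cite[Section~7.4]{Grimmett}.
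\end{itemize}

Finally, we recall the effective conductivity~\cite{DFGW,Biskup}. A \emph{local field} $h=(h(i))_{i\in\integer^d}$ is the family of translates of one bounded measurable function of finitely many weights. The number $\sigma\ge0$ is defined by
\begin{equation}\label{eq:sigma}
\sigma\|\xi\|^2=\inf_h\ \E\sum_\ell a(0,\ell)\big(\xi_\ell+\nabla_\ell h(0)\big)^2,\qquad\xi\in\real^d .
\end{equation}
The right-hand side is a quadratic form with the symmetries of the lattice, and hence a multiple of $\|\xi\|^2$.

Consider the Hilbert space of stationary admissible flows, that is, translation-covariant functions $G$ of the weights, with squared norm $\E\sum_\ell G(0,\ell)^2/a(0,\ell)$. Here $0/0=0$. Let $G_\nu$ be the component of the flow $a(i,\ell)\delta_{\nu\ell}$ orthogonal to all the flows $a\nabla h$. By construction, $G_\nu$ is a mean-square limit of flows $a\nabla(i_\nu+h)$, where $i_\nu$ is the $\nu$-th coordinate of $i$. Moreover,
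\begin{equation}\label{eq:G}
\E\sum_\ell\frac{G_\nu(0,\ell)G_{\nu'}(0,\ell)}{a(0,\ell)}=\sigma\delta_{\nu\nu'},\qquad
\E G_\nu(i,\ell)=\sigma\delta_{\nu\ell},\qquad \nabla^*G_\nu=0 .
\end{equation}
The first identity is~\eqref{eq:sigma}. The second holds because $\E G_\nu(0,\ell)$ is the scalar product of $G_\nu$ with the flow whose projection is $G_\ell$. The third holds because orthogonality gives $\E[h(0)\nabla^*G_\nu(0)]=0$ for every $h$.

On a finite cluster, summation by parts gives $\sum G_\nu\nabla(i_\nu+h)=0$. Passing to the limit along an almost surely convergent sequence, we get $\sum G_\nu^2/a=0$. Therefore $G_\nu$ vanishes on all finite clusters. In particular, $\sigma=0$ if $p_\infty=0$.

\section{Problem statement and main result}

The weights of the links of $I$ are constant on each \emph{slot} $[k,k+1)$, $k=0,1,\dots$, and are independent with law $\mu$ over links and slots. We write $a_{ij}(t)=a_{ji}(t)$ for the weight between $i$ and $j$, which is zero if they are not neighbors.

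For $0<\Delta\le1$, a \emph{$\Delta$-quantizer} is a non-decreasing map $q:\real\to\real$ whose distinct values differ by at least $\Delta$, normalized by $|q(s)|\le1+|s|$. We study the Krasovskii solutions of
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j\in I}a_{ij}(t)\big(q(x_j)-q(x_i)\big)
\end{equation}
from deterministic initial conditions. They satisfy, for almost every $t$,
$$\dot x=-L(t)z,\qquad z_i(t)\in\K q(x_i(t)).$$
We shall compare~\eqref{eq:dyn} with the deterministic, time-invariant system
\begin{equation}\label{eq:avg}
\dot y=-\sigma L_0\,q(y),
\end{equation}
also understood in the Krasovskii sense. Put $F(x)=\sum_i\Phi(x_i)$ and $D_k=F(x(k))-F(x(k+1))$. The first lemma is deterministic, and applies to~\eqref{eq:avg} as well.

\begin{lemma}[Basic properties]\label{lem:basic}
For every realization of the weights, the following hold.
\begin{enumerate}
\item There is a unique solution from each initial condition. It preserves the average $\xave$ and remains in $[\min_i x_i(0),\max_i x_i(0)]^I$.
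\item $D_k=\int_k^{k+1}\En(z)\,dt$. Moreover, $\|x(t)-x(k)\|^2+\|x(t)-x(k)\|_*^2\le CD_k$ for $t\in[k,k+1]$.
\item For almost every $t$,
\begin{equation}\label{eq:gap}
\Delta\,\|\dot x\|_1\le2\,\En(z).
\end{equation}
\item If $\theta$ is admissible in the first slot, then $F(x(1))\le F(x(0)-\nabla^*\theta)+\frac12\Res(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The average is preserved by symmetry. For $s\in\real$, the derivative of $\sum_i(x_i-s)_+$ is $-\sum_{x_i>s\ge x_j}a_{ij}(z_i-z_j)\le0$, and similarly for $\sum_i(s-x_i)_+$. This gives the bounds, and hence completeness. Given two solutions $x,x'$ from the same point, put $\theta(t)=\int_0^ta\nabla(z'-z)$ in the first slot. Then $x-x'=\nabla^*\theta$ and $\frac{d}{dt}\frac12\Res(\theta)=-\langle x-x',z-z'\rangle\le0$, so $x=x'$. The same applies to later slots.

(ii) An absolutely continuous function has zero derivative almost everywhere on each level set. Hence, for almost every $t$,
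\begin{equation}\label{eq:slide}
\dot x_i\ne0\quad\Longrightarrow\quad q\text{ is continuous at }x_i\text{ and }z_i=q(x_i).
\end{equation}
It follows that $\frac d{dt}F(x)=\langle z,\dot x\rangle=-\En(z)$. The estimate follows from $x(t)-x(k)=-\nabla^*\int_k^ta\nabla z$.

(iii) Let $\underline z_i$ be the largest value of $q$ which does not exceed $z_i$. By~\eqref{eq:slide}, $\underline z_i=z_i$ whenever $(Lz)_i\neq0$. Therefore
$$\En(z)=\langle\underline z,Lz\rangle=\sum_{\{i,j\}}a_{ij}(\underline z_i-\underline z_j)(z_i-z_j).$$
All terms are nonnegative. If $\dot x_i<0$ and $z_i>z_j$, then $\underline z_i-\underline z_j\ge\Delta$. Since $\sum_i\dot x_i=0$, we get
$$\En(z)\ge\Delta\sum_{i:\,\dot x_i<0}\sum_ja_{ij}(z_i-z_j)_+\ge\Delta\sum_{i:\,\dot x_i<0}|\dot x_i|=\frac\Delta2\|\dot x\|_1 .$$

(iv) Let $v=x(0)-\nabla^*\theta$ and $\theta(t)=\theta-\int_0^ta\nabla z$, so that $x(t)-v=\nabla^*\theta(t)$. By convexity and (ii),
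$$\tfrac d{dt}\tfrac12\Res(\theta(t))=\langle v-x(t),z\rangle\le F(v)-F(x(t))\le F(v)-F(x(1)).$$
Integrate over $[0,1]$.
\end{proof}

By uniqueness, $x$ is a measurable function of the weights, and $x(k)$ is independent of the weights from time $k$ onward. We choose $z$ measurably, for instance with least norm. If $x(0)\in[0,1]^I$, then $|z_i|\le2$ and $\sum_kD_k\le2N$.

The next example shows why links which are active at different times cannot simply be added up.

\begin{example}[Relaying without storage]\label{ex:three}
Take three agents with $x(0)=(0,\Delta/2,\Delta)$, and let $q$ round to the nearest multiple of $\Delta$. Activate the undirected links $\{1,2\}$ and $\{2,3\}$ in alternate slots. Choosing $z_2=0$ and $z_2=\Delta$ in turn shows that the solution is constant. Both links are persistently active, yet $\K q(x_1)\cap\K q(x_3)=\emptyset$ at all times. Hence~\cite[Theorem~1]{Frasca} needs an additional hypothesis. We do not use that theorem.\qed
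\end{example}

Our main result says that this effect governs large networks, for all initial conditions.

\begin{theorem}[Static averaging]\label{th:main}
For every $\eps>0$ there is $K_\eps$, depending only on $\eps$, $d$ and $\mu$, with the following property. Let $q$ be a $\Delta$-quantizer with $n\Delta\ge K_\eps$. Let $x$ and $y$ solve~\eqref{eq:dyn} and~\eqref{eq:avg}, with $x(0)=y(0)\in[0,1]^I$. Then
$$\E\mac{x(t)-y(t)}^2\le\eps\Big(1+\frac t{n^2}\Big)\qquad\text{for all }t\ge0 .$$
\end{theorem}

The proof uses two auxiliary results, both about the weights of a single slot. Let $r_n=\lfloor n/10\rfloor$, and let $A$ be the random set of agents $i$ whose cluster reaches distance $r_n$ from $i$. A random vector $w$ has \emph{range} $r$ if each $w_i$ depends only on the weights in $B_r(i)$.

\begin{lemma}[Test flows]\label{lem:flow}
Let $n$ be large, $\psi\in\real^I$ be deterministic and $f=L_0\psi$. There is a random admissible flow $J$ such that $\nabla^*J$ vanishes outside $A$ and
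\begin{equation}\label{eq:J}
\E\nabla^*J=\sigma f,\qquad\E\|\nabla^*J\|^2\le C\|f\|^2,\qquad\E\Res(J)\le\sigma\|\nabla\psi\|^2 .
\end{equation}
Moreover, for $\eps>0$ and $n\ge C_\eps$ there are random vectors $\chi$ and $w$, with $w$ of range at most $C_\eps$, such that
\begin{gather}
\|\chi\|_\infty\le C_\eps n\|f\|_\infty,\qquad \E\|a\nabla(\psi+\chi)-J\|^2\le\eps^2n^2\|f\|^2,\label{eq:chi}\\
\E\|\nabla^*J-w\|^2\le\eps^2\|f\|^2.\label{eq:w}
\end{gather}
\end{lemma}
\begin{proof}
Fix a finite smooth partition of unity $(\eta_\alpha)$ on $\real^d/\integer^d$, with each $\eta_\alpha\ge0$ supported in a cube of side $1/10$. Let $Q_\alpha\subset I$ be a lattice cube of side $\lfloor n/2\rfloor$ concentric with the corresponding dilated cube. Identify $Q_\alpha$ with a cube of $\integer^d$, and let $G_\nu^\alpha$ be the conditional expectation of $G_\nu$ given the weights inside $Q_\alpha$.

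Consider a site $i$ within distance one of the support of $\eta_\alpha(\cdot/n)$. The flow $G^\alpha_\nu$ vanishes on the inactive links at $i$, and $\nabla^*G^\alpha_\nu(i)=0$. If $i\notin A$, the cluster of $i$ is finite whatever the weights outside $Q_\alpha$ are, so $G^\alpha_\nu$ vanishes on all links at $i$. Define
$$J(i,\ell)=\sum_{\alpha,\nu}\beta_{\alpha\nu}(i)\,G_\nu^\alpha(i,\ell),\qquad\beta_{\alpha\nu}(i)=\eta_\alpha(i/n)\nabla_\nu\psi(i).$$
Then $J$ is admissible, $\nabla^*J=0$ outside $A$, and $\E J=\sigma\nabla\psi$ by~\eqref{eq:G}. The bound on $\E\Res(J)$ follows from~\eqref{eq:G} and Jensen's inequality, applied to the sum over $\alpha$ and to the conditional expectation. Since $\nabla^*G_\nu^\alpha=0$,
\begin{equation}\label{eq:divJ}
\nabla^*J(i)=\sum_{\alpha,\nu,\ell}\big(\beta_{\alpha\nu}(i-e_\ell)-\beta_{\alpha\nu}(i)\big)G_\nu^\alpha(i-e_\ell,\ell).
\end{equation}
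By~\eqref{eq:elliptic} we have $\|\nabla\beta_{\alpha\nu}\|\le C\|f\|$, which completes the proof of~\eqref{eq:J}.

Given $\delta>0$, choose local fields $h_\nu$ such that $g_\nu=a\nabla(i_\nu+h_\nu)$ satisfies $\E|g_\nu-G_\nu|^2\le\delta^2$ on every link. For large $n$, the fields $h_\nu$ and $g_\nu$ are defined on $I$ too. On the support of $\beta_{\alpha\nu}$, the flow $g_\nu$ depends only on the weights inside $Q_\alpha$, so $\E|g_\nu-G^\alpha_\nu|^2\le\delta^2$ there. Put $\chi_i=\sum_\nu\nabla_\nu\psi(i)h_\nu(i)$. Then
$$a\nabla(\psi+\chi)(i,\ell)=\sum_{\alpha,\nu}\beta_{\alpha\nu}(i)g_\nu(i,\ell)+a(i,\ell)\sum_\nu\nabla_\ell\nabla_\nu\psi(i)\,h_\nu(i+e_\ell).$$
By~\eqref{eq:elliptic}, $\|\chi\|_\infty\le C_\delta n\|f\|_\infty$ and $\E\|a\nabla(\psi+\chi)-J\|^2\le(C\delta^2n^2+C_\delta)\|f\|^2$. Let $w$ be the right-hand side of~\eqref{eq:divJ} with $g_\nu$ in place of $G^\alpha_\nu$. Then $\E\|\nabla^*J-w\|^2\le C\delta^2\|f\|^2$. Take $\delta=c\eps$ and $n$ large.
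\end{proof}

\begin{proposition}[One slot]\label{prop:slot}
Let $\eps>0$ and $n\ge C_\eps$. For every $\Delta$-quantizer and all $x(0),v\in[0,1]^I$ with the same average,
\begin{multline*}
\tfrac12\E\|x(1)-v\|_*^2-\tfrac12\|x(0)-v\|_*^2\\
\le\sigma\big(F(v)-F(x(0))\big)+\eps N+\Big(\eps n^2+\frac{C_\eps n}\Delta\Big)\E D_0 .
\end{multline*}
\end{proposition}
\begin{proof}
It suffices to prove this for $\eps\le1$ and with $C\eps$ in place of $\eps$. Let $f=x(0)-v$ and $\psi=L_0^{-1}f$, and take $J,\chi,w$ from Lemma~\ref{lem:flow}. Note that $\|f\|_\infty\le1$. By Lemma~\ref{lem:basic}(ii), the left-hand side is at most
\begin{equation}\label{eq:start}
\int_0^1\E\langle\psi,\dot x\rangle\,dt+C\,\E D_0 .
\end{equation}

\emph{Step 1: correcting the test function.} Since $\dot x=-Lz$,
$$\langle\psi,\dot x\rangle=-\langle z,\nabla^*J\rangle-\langle\nabla z,a\nabla(\psi+\chi)-J\rangle-\langle\chi,\dot x\rangle .$$
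The flow in the middle term is admissible. By~\eqref{eq:chi}, the expected absolute value of that term is therefore at most $C\eps n\sqrt{N\,\E\En(z)}$. By~\eqref{eq:gap} and~\eqref{eq:chi}, $|\langle\chi,\dot x\rangle|\le C_\eps n\En(z)/\Delta$. Hence
\begin{equation}\label{eq:step1}
\E\langle\psi,\dot x\rangle\le-\E\langle z,\nabla^*J\rangle+C\eps N+\Big(C\eps n^2+\frac{C_\eps n}\Delta\Big)\E\En(z).
\end{equation}
If $\sigma=0$, then $J=0$ by~\eqref{eq:J}, and the proof is complete. Assume from now on that $\sigma>0$, so that $p_\infty>0$.

\emph{Step 2: replacing $\nabla^*J$.} We cannot replace $\nabla^*J$ by its mean, because $z$ depends on the weights. Instead, put
$$m_i=\frac{\one_{\{i\in A\}}}{\Prob(i\in A)}\le\frac1{p_\infty},\qquad u_i=\nabla^*J(i)-\sigma m_if_i .$$
The vector $u$ has mean zero, vanishes outside $A$, and satisfies $\E\|u\|^2\le CN$. We claim that
\begin{equation}\label{eq:step2}
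\E|\langle z,u\rangle|\le C\eps N+C_\eps\sqrt{N\,\E\En(z)} .
\end{equation}

The probability that a cluster reaches distance $r$ decreases to $p_\infty$. So $m_i$ is within $\eps$ in mean square of a function of the weights in $B_r(i)$, for some $r\le C_\eps$. Together with~\eqref{eq:w}, and after centering, this gives $u=u'+u''$. Here $u'$ has mean zero and range $r\le C_\eps$, and $\E\|u''\|^2\le C\eps^2N$.

Let $(Mu)_i$ be the average of $u$ over $B_R(i)$. Components of $u'$ at distance more than $2r$ are independent, so $\E\|Mu'\|^2\le C(r/R)^dN$. We fix $R$, depending on $\eps$ but not on $n$, so that
$$\E\|Mu\|^2\le C\eps^2N .$$

For $R'>R$, call $i$ \emph{bad} if two agents of $B_R(i)$ are both joined to the boundary of $B_{R'}(i)$, but not to each other, by active links in $B_{R'}(i)$. In $\integer^d$, as $R'\to\infty$, these events decrease to the event that two infinite clusters meet $B_R(i)$. By (P1) we can fix $R'$ so that $\Prob(i\text{ is bad})\le\eps^2$.

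Let $r_n\ge R+R'$, and let $\En_i$ be the part of $\En(z)$ which comes from the links in $B_{R'}(i)$. If $i$ is not bad, all agents of $A\cap B_R(i)$ are joined inside $B_{R'}(i)$. On these agents, $z$ then differs from a single number in $[-2,2]$ by at most $C_\eps\sqrt{\En_i}$. Write $\langle z,u\rangle$ as the sum over $i$ of the average of $z_ju_j$ over $j\in B_R(i)$. This gives
$$|\langle z,u\rangle|\le2\|Mu\|_1+\sum_i\Big(2\cdot\one_{\{i\text{ bad}\}}+C_\eps\sqrt{\En_i}\Big)(M|u|)_i .$$
Since $\sum_i\En_i\le C_\eps\En(z)$, the Cauchy--Schwarz inequality yields~\eqref{eq:step2}.

\emph{Step 3: convexity.} The number $z_i(t)$ is a subgradient of $\Phi$ at $x_i(t)$, and $\Phi$ is $2$-Lipschitz on $[0,1]$. Therefore
$$-z_i(t)f_i\le\Phi(v_i)-\Phi(x_i(0))+4|x_i(t)-x_i(0)| .$$
Multiply by $m_i$ and sum over $i$. Since $\E m_i=1$, Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:step3}
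-\E\sum_iz_im_if_i\le F(v)-F(x(0))+C\sqrt{N\,\E D_0}.
\end{equation}
Insert~\eqref{eq:step1}--\eqref{eq:step3} in~\eqref{eq:start}. The square roots contribute at most $C_\eps\sqrt{N\,\E D_0}$. This is at most $\eps N+C_\eps\E D_0$ with a larger $C_\eps$, and $n/\Delta\ge1$, so the statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\dot y=-\sigma L_0\zeta$ with $\zeta_i\in\K q(y_i)$. For $t\in[k,k+1]$,
$$\tfrac d{dt}\tfrac12\|y(t)-x(k)\|_*^2=\sigma\langle x(k)-y(t),\zeta\rangle\le\sigma\big(F(x(k))-F(y(k+1))\big).$$
Integrate this over the slot. Then apply Proposition~\ref{prop:slot} to the same slot, conditionally on $x(k)$, with $v=y(k+1)$. When the two inequalities are added, the terms containing $F$ cancel. Thus $U_k=\frac12\E\|x(k)-y(k)\|_*^2$ satisfies
$$U_{k+1}-U_k\le\eps N+\Big(\eps n^2+\frac{C_\eps n}\Delta\Big)\E D_k .$$
Since $U_0=0$ and $\sum_kD_k\le2N$,
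$$\frac{U_k}{Nn^2}\le\frac{\eps k}{n^2}+2\eps+\frac{2C_\eps}{n\Delta}.$$
Within a slot, $x$ and $y$ move by at most $C/n$ in the norm $\mac{\cdot}$, by Lemma~\ref{lem:basic}(ii). Finally, $n\ge n\Delta$, so $n$ is large when $n\Delta$ is. The theorem follows after renaming $\eps$.
\end{proof}

The averaged system does not depend on how fast the network switches. Indeed, slots of any fixed length $\tau$ are reduced to unit slots by dividing time by $\tau$ and multiplying the weights by $\tau$, and~\eqref{eq:sigma} is homogeneous in the weights. Only the constant $K_\eps$ changes.

\section{Uniform quantizers}\label{sec:uniform}

In this section
\begin{equation}\label{eq:unif}
q(s)=\Delta\left\lfloor\frac s\Delta+\frac12\right\rfloor,\qquad0<\Delta\le1 .
\end{equation}
This is a $\Delta$-quantizer, and $|z_i-x_i|\le\Delta/2$. For $1/n\ll\Delta\ll1$, the macroscopic dynamics is then the heat equation with diffusivity $\sigma$.

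\begin{corollary}[Heat equation]\label{cor:heat}
Let $q$ be as in~\eqref{eq:unif}. Under the assumptions of Theorem~\ref{th:main},
$$\E\mac{x(t)-e^{-\sigma tL_0}x(0)}^2\le2\eps\Big(1+\frac t{n^2}\Big)+\Delta^2 .$$
\end{corollary}
\begin{proof}
The difference $g=y(t)-e^{-\sigma tL_0}y(0)$ satisfies $\dot g=-\sigma L_0(g+\zeta-y)$. Hence
$$\tfrac d{dt}\|g\|_*^2\le\sigma\big(\|\zeta-y\|^2-\|g\|^2\big)\le\sigma\big(N\Delta^2/4-\lambda\|g\|_*^2\big).$$
Since $g(0)=0$ and $\lambda n^2\ge16$, this gives
\begin{equation}\label{eq:ylin}
\mac{y(t)-e^{-\sigma tL_0}y(0)}\le\Delta/8\qquad\text{for all }t\ge0 .
\end{equation}
Combine this with Theorem~\ref{th:main}.
\end{proof}

\subsection{Fine quantizers}

When $\Delta\ll1/n$, the quantized system follows the linear one, which diffuses strictly faster than $\sigma$ predicts. The change of behavior thus occurs at about $\log_2n$ bits of precision, and the hypothesis of Theorem~\ref{th:main} is sharp.

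\begin{proposition}[Necessity of large $n\Delta$]\label{prop:sharp}
Assume that $\mu$ is not a point mass. Let $q$ be as in~\eqref{eq:unif}, with $\Delta=\Delta_n\le K/n$ for a fixed $K$. Then there are initial conditions $x(0)=y(0)\in[0,1]^I$ and times $t_n\le n^2$ such that $\liminf_n\E\mac{x(t_n)-y(t_n)}^2>0$.
\end{proposition}
\begin{proof}
Let $\tilde x$ solve $\dot{\tilde x}=-L(t)\tilde x$ with $\tilde x(0)=x(0)$. Then $\frac d{dt}\|x-\tilde x\|^2\le\frac12\En(z-x)\le CN\Delta^2$. The same holds for $y$ and $\tilde y=e^{-\sigma tL_0}y(0)$, so
\begin{equation}\label{eq:track}
\|x(t)-\tilde x(t)\|^2+\|y(t)-\tilde y(t)\|^2\le CN\Delta^2t .
\end{equation}

Fix an integer $\kappa\ge1$ and let $n$ be large. Put $\psi_i=\cos(2\pi\kappa i_1/n)$ and $x(0)=(\one+\psi)/2$. Then $\|\psi\|^2=N/2$ and $L_0\psi=\gamma\psi$, with $\gamma\sim4\pi^2\kappa^2/n^2$. The matrix $\E e^{-L}$ is symmetric, positive definite and translation invariant, so $\E e^{-L}\psi=\rho\psi$ for some $\rho>0$. We claim that, for large $n$,
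\begin{equation}\label{eq:faster}
1-\rho\ge(\sigma+c_0)\gamma ,
\end{equation}
where $c_0>0$ does not depend on $\kappa$.

With $u_s=e^{-sL/2}\psi$ we have $(1-\rho)\|\psi\|^2=\int_0^1\E\En(u_s)\,ds$. For the flow $J$ of Lemma~\ref{lem:flow},
$$\En(u_s)=2\langle u_s,\nabla^*J\rangle-\Res(J)+\Res(a\nabla u_s-J).$$
We have $\|u_s-\psi\|^2\le\|L\psi\|^2\le C\gamma N$ and $\E\|\nabla^*J\|^2\le C\gamma^2N$. By~\eqref{eq:J}, the first two terms together have expectation at least $\sigma\gamma\|\psi\|^2-C\gamma^{3/2}N$. The last term is at least $c\|Lu_s-\nabla^*J\|^2$. Since $\|L\|\le C$, we have $\|Lu_s\|\ge c\|L\psi\|$. By independence of the weights, $\E\|L\psi\|^2\ge2\operatorname{Var}(\mu)\,\gamma\|\psi\|^2$. As $\gamma\to0$, this proves~\eqref{eq:faster}.

Let $t_n=\lfloor1/\gamma\rfloor$. Then
$$\frac1N\E\langle\psi,\tilde y(t_n)-\tilde x(t_n)\rangle=\frac{e^{-\sigma\gamma t_n}-\rho^{t_n}}4\ge\frac{e^{-\sigma}-e^{-\sigma-c_0}}4-o(1).$$
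By~\eqref{eq:track}, replacing $\tilde x,\tilde y$ with $x,y$ changes the left-hand side by at most $CK/\kappa$. Choose $\kappa$ so large that the result stays bounded away from zero. We conclude because $\langle\psi,f\rangle/N\le C\kappa\mac f$ for every $f$ with zero sum.
\end{proof}

\subsection{Convergence time}

Let $\Tcon$ be the first time at which all states lie in a common closed cell $[(h-\frac12)\Delta,(h+\frac12)\Delta]$, $h\in\integer$. By Lemma~\ref{lem:basic}(i), they remain there. Define
$$\Tn(\Delta)=\sup_{x(0)\in[0,1]^I}\E\Tcon .$$

\begin{theorem}[Percolation threshold for $\Tcon$]\label{th:time}
Let $q$ be as in~\eqref{eq:unif}. The following hold with constants $c,C$ which depend only on $d$ and $\mu$.
\begin{enumerate}
\item If $\mu$ is supercritical, then $\sigma>0$, and $\Tn(\Delta)\le Cn^2\log(2/\Delta)$ for all $n\ge C$. Moreover, for every fixed $\Delta$,
$$\limsup_{n\to\infty}\left|\frac{\Tn(\Delta)}{n^2}-\frac{\log(1/\Delta)}{4\pi^2\sigma}\right|\le C .$$
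\item If $p<p_c$, then $\sigma=0$, and $\Tn(\Delta)\ge e^{cn}$ for all $n\ge C$.
\end{enumerate}
\end{theorem}

The statements about the positivity of $\sigma$ are classical~\cite{Biskup}. Theorem~\ref{th:main} controls only macroscopic averages, whereas $\Tcon$ depends on the last agent to enter the cell. The next two lemmas close this gap. The first reroutes flows around inactive links, in the spirit of~\cite{AP}.

\begin{lemma}[Transport on active links]\label{lem:transport}
Let $\mu$ be supercritical and $n\ge C$. There is a random set $A'\subset I$, determined by the weights of one slot, with $\Prob(i,j\in A')\ge c$ for all $i,j$ and with the following property. Let $\bar w\ge0$ be deterministic and $V\ge\max\{1,\|\bar w\|_1,\|\bar w\|^2\}$. Let $w$ be a random vector with zero sum, supported in $A'$, with $|w|\le\bar w$. Then $w=\nabla^*\theta$ for an admissible flow $\theta$ with
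$$\E\Res(\theta)\le CnV\min\{n,V^{1/d}\}.$$
\end{lemma}
\begin{proof}
We first ignore the failures. Join $i$ to a uniformly chosen agent by a shortest lattice path which stays within distance $C$ of a straight segment. A link at distance $s$ from $i$ is used only if the endpoint lies in a cone of aperture $C/(1+s)$. This has probability at most $C(1+s)^{1-d}$.

Average the unit flows along these paths and superpose them over $i$. Since $w$ has zero sum, we obtain $\theta_0$ with $\nabla^*\theta_0=w$ and $|\theta_0(i,\ell)|\le C(H*\bar w)_i$. Here $H(v)=(1+|v|)^{1-d}$, and $|v|$ is the distance of $v$ from the origin. For $1\le r\le n$,
$$\sum_{|v|<r}H(v)\le Cr,\qquad\sum_{|v|\ge r}H(v)^2\le Cnr^{1-d},$$
and the second sum is empty if $r=n$. Apply Young's convolution inequality to the two parts, with $r=\min\{n,V^{1/d}\}$. This gives
\begin{equation}\label{eq:riesz}
\|H*\bar w\|^2\le CnV\min\{n,V^{1/d}\}.
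\end{equation}

Let $R_i$ be the least integer $R\ge1$ such that $B_r(i)$ is good for all $R\le r\le r_n$. By (P3), $\Prob(R_i\ge r)\le Ce^{-cr}$. Hence the event $\Omega=\{\max_iR_i<r_n\}$ has probability tending to one. Put $A'=A$ on $\Omega$ and $A'=\emptyset$ otherwise. The events $\{i\in A\}$ are increasing, so the Harris inequality~\cite[Section~2.2]{Grimmett} gives $\Prob(i,j\in A')\ge p_\infty^2-o(1)$.

Outside $\Omega$, take $\theta=0$. On $\Omega$, choose an agent $\phi(i)$ in the main cluster of $B_{R_i}(i)$. If $i\in A$, then $i$ itself belongs to that cluster, and we take $\phi(i)=i$. If a good box of radius $r$ is contained in a good box of radius $r+1$, then its main cluster is contained in the larger one, because $2r\ge r+1$. Hence, for neighbors $i$ and $j$, the agents $\phi(i)$ and $\phi(j)$ are joined by a simple active path inside $B_{1+\max\{R_i,R_j\}}(i)$.

Send the flow that $\theta_0$ carries from $i$ to $j$ along this path, and call the result $\theta$. Then $\nabla^*\theta$ is the image of $w$ under $\phi$, which is $w$. The path assigned to a link uses a given link at distance $s$ with probability at most $Ce^{-cs}$. By Minkowski's inequality,
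$$\big(\E\,\theta(i,\ell)^2\big)^{1/2}\le C\sum_je^{-c|i-j|}(H*\bar w)_j .$$
Young's inequality and~\eqref{eq:riesz} conclude the proof.
\end{proof}

For the next lemma, put $V(t)=\big(F(x(t))-F(\xave\one)\big)/\Delta^2$.

\begin{lemma}[Diffusive upper bound]\label{lem:upper}
Let $\mu$ be supercritical and $n\ge C$. For every initial condition, $\E\Tcon\le Cn^2\log(2+V(0)/N)$.
\end{lemma}
\begin{proof}
Divide the states by $\Delta$ and subtract a common integer, so that $\Delta=1$ and $|\xave|\le\frac12$. Then $V=\sum_i\Phi(x_i)$. The function $\Phi$ is even and vanishes on $[-\frac12,\frac12]$, and $\Phi(\frac12+s)\ge\max\{s,s^2/2\}$ for $s\ge0$. Consensus holds as soon as $V=0$.

\emph{Step 1: reaching $V\le1$.} Consider a slot which starts from a state $x$ with $V>1$. By symmetry, assume that the agents with $x_i>\frac12$ contribute at least $V/2$ to $V$. Put $u_i^+=(x_i-\frac12)_+$ and $u_i^-=(\frac12-x_i)_+$. Since $\xave\le\frac12$, we have $\|u^+\|_1\le\|u^-\|_1$. With $\delta_i$ the indicator vector of $i$, define
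$$w=\sum_{i,j\in A'}\frac{u_i^+u_j^-}{\|u^-\|_1}(\delta_i-\delta_j),\qquad\bar w=u^++\frac{\|u^+\|_1}{\|u^-\|_1}\,u^- .$$
Then $|w|\le\bar w$ and $\|\bar w\|_1\le2V$. Also $\bar w_i\le1+\sqrt{2\Phi(x_i)}$, which implies $\bar w_i^2\le2\bar w_i+8\Phi(x_i)$. Hence $\|\bar w\|^2\le12V$.

Let $0<\delta\le1$. In passing from $x$ to $x-\delta w$, the states below $\frac12$ move upward without exceeding $\frac12$, so their contribution to $F$ does not increase. By convexity, the contribution of a state above $\frac12$ decreases by at least $\delta\Phi(x_i)w_i/u_i^+$, and $\E w_i\ge cu_i^+$ for such a state. By Lemma~\ref{lem:basic}(iv) and Lemma~\ref{lem:transport}, the expected decrease of $V$ in the slot is therefore at least
$$c\,\delta V-C\delta^2nV\min\{n,V^{1/d}\}.$$
Choosing $\delta$ to be a small multiple of $1/(n\min\{n,V^{1/d}\})$, we find that it is at least
$$\varphi(V)=\frac{cV}{n\min\{n,V^{1/d}\}} .$$
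The function $\varphi$ is non-decreasing, so $\Gamma(V)=\int_0^Vdv/\varphi(\max\{v,1\})$ is concave. Thus $\Gamma(V(k))$ decreases by at least one in conditional expectation while $V(k)>1$. The expected number of slots needed to reach $V\le1$ is at most $\Gamma(V(0))\le Cn^2\log(2+V(0)/N)$.

\emph{Step 2: reaching $V=0$.} We use the monotonicity of the extreme cells, an idea taken from~\cite{Frasca}. Suppose that all states are at most $h+\frac12$, with $h\in\integer$. On a cluster where $z$ is constant, no state moves. On any other cluster, some agent which maximizes $z$ has $\dot x_i<0$, so $z\le h$ on the cluster by~\eqref{eq:slide}. In both cases, agents with $x_i>h-\frac12$ have $\dot x_i\le0$. The set of these agents therefore cannot gain elements. The mirror statement holds as well.

Once $V\le1$, all states lie in $[-\frac32,\frac32]$. So the sets $S_+=\{i:x_i>\frac12\}$ and $S_-=\{i:x_i<-\frac12\}$ can only shrink. A first phase lasts until the first integer time at which one of them, say $S_-$, is empty. In the second phase, which lasts until $V=0$, the set $\{j:x_j<\frac12\}$ can only shrink. It is nonempty as long as $S_+$ is, because $\xave\le\frac12$. Consequently, if either phase is not over after $k$ slots, there is a pair $i,j$ with $z_i-z_j\ge1$ almost everywhere during these slots.

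Fix $i\ne j$. Apply Lemma~\ref{lem:transport} with $\bar w=\delta_i+\delta_j$, and then Markov's inequality. In each slot, independently and with probability at least $c$, there is an admissible flow with $\nabla^*\theta=\delta_i-\delta_j$ and $\Res(\theta)\le Cn$. In such a slot, $(z_i-z_j)^2\le Cn\En(z)$. Since $V\le1$, at most $Cn$ such slots can occur while $z_i-z_j\ge1$. By a binomial tail bound and a union bound over pairs, a phase lasts more than $k$ slots with probability at most $N^2e^{Cn-ck}$. Its expected duration is therefore at most $Cn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
(i) For $x(0)\in[0,1]^I$ we have $V(0)\le2N/\Delta^2$, so Lemma~\ref{lem:upper} gives the first bound. From now on $\Delta$ is fixed and $n\to\infty$.

For the lower bound, take $x_i(0)=\frac12(1+\cos(2\pi i_1/n))$. Then
$$\mac{e^{-\sigma tL_0}x(0)-\xave\one}=\frac{e^{-\sigma\lambda t}}{\sqrt{8\lambda n^2}}\ge\frac{e^{-4\pi^2\sigma t/n^2}}{18}.$$
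Let $t=Tn^2$, where $T\ge0$ is fixed and $e^{-4\pi^2\sigma T}\ge18\Delta$. If $\Tcon\le t$, then $\mac{x(t)-\xave\one}\le\Delta/4$, and~\eqref{eq:ylin} forces $\mac{x(t)-y(t)}\ge\Delta/2$. By Theorem~\ref{th:main}, the probability of this event tends to zero. Hence $\liminf_n\Tn(\Delta)/n^2\ge T$.

If $\sigma$ were zero, every $T$ would be allowed for $\Delta\le1/18$, contradicting the first bound. Thus $\sigma>0$ and
$$\liminf_{n\to\infty}\frac{\Tn(\Delta)}{n^2}\ge\frac{\log(1/\Delta)-\log18}{4\pi^2\sigma},$$
which is trivial for $\Delta>1/18$.

For the upper bound, let $t_1=\lceil\log(1/\Delta)/(\sigma\lambda)\rceil$. By Corollary~\ref{cor:heat},
$$\E\mac{x(t_1)-\xave\one}^2\le C\Delta^2+o(1),$$
uniformly in $x(0)\in[0,1]^I$. Apply Proposition~\ref{prop:slot} with $v=\xave\one$ to the $n^2$ slots which follow $t_1$, and add the results. Since $\sum_kD_k\le2N$ and $\eps$ is arbitrary,
$$\sigma\Delta^2\sum_{k=t_1}^{t_1+n^2-1}\E V(k)\le\big(C\Delta^2+o(1)\big)Nn^2 .$$
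As $V$ is non-increasing, $\E V(t_1+n^2)\le CN$ for large $n$. Now apply Lemma~\ref{lem:upper} from time $t_1+n^2$, together with Jensen's inequality. This gives $\E\Tcon\le t_1+Cn^2$, as required.

(ii) Here $p_\infty=0$, so $\sigma=0$. Take any initial condition with $x_i(0)\in(0,\Delta/2)$ for $0\le i_1<n/2$, and $x_i(0)\in(\Delta/2,\Delta)$ on the other half of $I$. Then $0\le z_i\le\Delta$ at all times. States below $\Delta/2$ cannot decrease, and states above $\Delta/2$ cannot increase. So no state crosses $\Delta/2$, and almost everywhere $\dot x_i\ge0$ on the first half and $\dot x_i\le0$ on the second.

The velocities on a cluster add up to zero. Hence a cluster contained in one half does not move. Choose one agent in each half, at distance at least $n/5$ from the other half. Consensus requires at least one of these two agents to move. By (P2), this happens with probability at most $2e^{-cn}$ in each slot, which gives the claim with a smaller $c$.
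\end{proof}

The initial conditions used in part (ii) form an open set, and none of them has a state on a discontinuity. We close with two cases in which the constants or the threshold are explicit.

\begin{example}[Ring: harmonic mean]
Let $d=1$ and $p=1$. Then $\sigma=1/\E[1/a]$, as for resistors in series. For fixed $\Delta$ and large $n$,
$$\Tn(\Delta)=n^2\Big(\frac{\E[1/a]}{4\pi^2}\log\frac1\Delta+O(1)\Big).$$
If the weights are $1$ or $100$ with equal probability, then $\sigma<2$, although the mean weight is $50.5$. If instead links fail with any fixed positive probability, the convergence time is at least exponential in $n$.\qed
\end{example}

\begin{example}[Square lattice: one half]
Let $d=2$, and let each link have weight $1$ with probability $p$ and $0$ otherwise. For fixed $\Delta<1/18$, the time $\Tn(\Delta)$ is of order $N$ if $p>1/2$, and at least $e^{c\sqrt N}$ if $p<1/2$. For the unquantized system, the matrix inequality $e^{-2L}\le\mathrm{Id}-cL$ and $\E L=pL_0$ give
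$$\E\|\tilde x(k)-\xave\one\|^2\le(1-cp\lambda)^k\,\|\tilde x(0)-\xave\one\|^2 .$$
Its disagreement thus decays on the time scale $N$ for every $p>0$.\qed
\end{example}

\section{Summary and future work}

On a large lattice with independently switching symmetric links, a static quantizer with $\Delta\gg1/n$ changes the way in which the network is averaged. At the diffusive scale, the states follow the effective conductivity of a frozen sample, whatever the fixed switching rate. For a fixed uniform quantizer, the worst-case convergence time is diffusive above the percolation threshold, with an explicit coefficient of $\log(1/\Delta)$, and at least exponential below it.

Three questions remain open.
\begin{enumerate}
\item When $n\Delta$ tends to a positive constant, we expect a nonlinear diffusion whose coefficient depends on the local slope. Proposition~\ref{prop:sharp} only excludes the static limit.
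\item Theorem~\ref{th:main} holds at $p=p_c$, but Theorem~\ref{th:time} does not cover this case for $d\ge2$. The convergence time should then depend on the resistance of critical clusters.
\item Our results concern ideal Krasovskii solutions. Sampling or hysteresis~\cite{CDF} gives a chattering agent a small amount of storage, and inequality~\eqref{eq:gap} then needs a correction. It would be useful to know how much transport this restores below the threshold, and at what data rate.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AKN} M. Aizenman, H. Kesten, and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Communications in Mathematical Physics}, 111:505--531, 1987.

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

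\bibitem{AP} P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. \emph{Annals of Probability}, 24:1036--1048, 1996.

\bibitem{AD} S. Armstrong and P. Dario. Elliptic regularity and quantitative homogenization on percolation clusters. \emph{Communications on Pure and Applied Mathematics}, 71, 2018. arXiv:1609.09431.

\bibitem{BEO} T. Ba\c{s}ar, S. R. Etesami, and A. Olshevsky. Convergence time of quantized Metropolis consensus over time-varying networks. \emph{IEEE Transactions on Automatic Control}, 61, 2016. arXiv:1504.01438.

\bibitem{Biskup} M. Biskup. Recent progress on the random conductance model. \emph{Probability Surveys}, 8:294--373, 2011.

\bibitem{Brezis} H. Br\'ezis. Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In \emph{Contributions to Nonlinear Functional Analysis}. Academic Press, 1971.

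\bibitem{CDF} F. Ceragioli, C. De Persis, and P. Frasca. Discontinuities and hysteresis in quantized average consensus. \emph{Automatica}, 47:1916--1928, 2011.

\bibitem{DFGW} A. De Masi, P. A. Ferrari, S. Goldstein, and W. D. Wick. An invariance principle for reversible Markov processes. Applications to random motions in random environments. \emph{Journal of Statistical Physics}, 55:787--855, 1989.

\bibitem{Evans} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proceedings of the Royal Society of Edinburgh A}, 111:359--375, 1989.

\bibitem{Faggionato} A. Faggionato. Random walks and exclusion processes among random conductances on random infinite clusters: homogenization and hydrodynamic limit. \emph{Electronic Journal of Probability}, 13, 2008.

\bibitem{FZ} F. Fagnani and S. Zampieri. Randomized consensus algorithms over large scale networks. \emph{IEEE Journal on Selected Areas in Communications}, 26:634--649, 2008.

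\bibitem{Frasca} P. Frasca. Continuous-time quantized consensus: convergence of Krasovskii solutions. \emph{Systems \& Control Letters}, 61, 2012. arXiv:1107.3979.

\bibitem{GJ} P. Gon\c{c}alves and M. Jara. Scaling limits for gradient systems in random environment. \emph{Journal of Statistical Physics}, 131, 2008.

\bibitem{Grimmett} G. Grimmett. \emph{Percolation}. Springer, second edition, 1999.

\bibitem{Hajek} O. H\'ajek. Discontinuous differential equations I. \emph{Journal of Differential Equations}, 32:149--170, 1979.

\bibitem{HM} Y. Hatano and M. Mesbahi. Agreement over random networks. \emph{IEEE Transactions on Automatic Control}, 50:1867--1872, 2005.

\bibitem{KM} S. Kar and J. M. F. Moura. Distributed consensus algorithms in sensor networks: quantized data and random link failures. \emph{IEEE Transactions on Signal Processing}, 58:1383--1400, 2010.

\bibitem{KBS} A. Kashyap, T. Ba\c{s}ar, and R. Srikant. Quantized consensus. \emph{Automatica}, 43:1192--1203, 2007.

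\bibitem{Moreau} L. Moreau. Stability of continuous-time distributed consensus algorithms. In \emph{IEEE Conference on Decision and Control}, 2004.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Transactions on Automatic Control}, 54, 2009. arXiv:0711.4179.

\bibitem{PP} M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. \emph{Advances in Applied Probability}, 28:29--52, 1996.

\bibitem{PSS} Y. Peres, A. Stauffer, and J. E. Steif. Random walks on dynamical percolation: mixing times, mean squared displacement and hitting times. \emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem{Pisztora} A. Pisztora. Surface order large deviations for Ising, Potts and percolation models. \emph{Probability Theory and Related Fields}, 104:427--466, 1996.

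\bibitem{WYSJ} J. Wei, X. Yi, H. Sandberg, and K. H. Johansson. Nonlinear consensus protocols with applications to quantized communication and actuation. \emph{IEEE Transactions on Control of Network Systems}, 6(2), 2019.

\end{thebibliography}

\end{document}
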